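\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mFAP}{\mathrm{mFAP}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Authentication with a Privacy Constraint:\\
A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the region of compression rates, leakage rates and false
acceptance exponents that Kittichokechai and Caire stated for key-based
authentication with finite memoryless sources. Their theorem is false as
stated, already for a binary source with erased side information. We give a
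short proof that the same region is exact once false acceptances on one event
of vanishing probability are discounted. Without discounting, the proof gives
the converse for every source, and achievability whenever the source symbol
determines the adversary's posterior distribution. No weaker condition on the
source and the adversary's side information alone suffices. The same argument
proves their theorem on secret key generation with no change to its statement.
\end{abstract}

\section{Introduction}

We study authentication with a key derived from a noisy source. At enrollment,
a sequence $X^n$ is mapped to a key $S$ and a stored description $M$. Later the
user presents a correlated sequence $Y^n$, and is accepted if the key computed
from $(M,Y^n)$ equals $S$. An adversary reads $M$ and has side information
$Z^n$. It may submit a forged sequence, and it may try to learn $X^n$, which
matters when $X^n$ is a biometric trait that cannot be replaced.

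Kittichokechai and Caire \cite[Theorem~1]{KC} stated a single-letter region for
the rate of $M$, the rate of leakage about $X^n$, and the exponent of the
maximum false acceptance probability (mFAP). \emph{That theorem cannot be
proved as stated, because its achievability part is false.} With exponentially
small probability $Z^n$ is unusually informative, and this event can dominate
the mFAP. Section~\ref{sec:example} shows this within the binary example
of~\cite{KC}.

In this work we give a short proof, for finite memoryless sources, of a
corrected theorem. The region of \cite{KC}, with the same cardinality bounds,
is exact if the mFAP is \emph{smoothed}, that is, evaluated outside one event
of vanishing probability. For the original mFAP it is always an outer bound.
For a given $P_{X,Z}$, it is exact for all choices of $Y$ if and only if $X$
determines the posterior $P_{X|Z}(\cdot|Z)$. We do not determine the unsmoothed
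region when this condition fails. The key generation theorem
\cite[Theorem~2]{KC} is true as stated, and we prove it in full.

The proof is short for three reasons. First, it suffices to treat auxiliary
variables that are functions of the source. The code is then a pair of
Slepian--Wolf codes, and the leakage bound takes one line. The reduction to this
case uses only the covering lemma and two entropy inequalities. It needs no
joint typicality of codewords with $Y^n$ or $Z^n$, and no leakage is averaged
over codebooks. Second, an authentication key need not be uniform, so the whole
decoded sequence can be the key and no subbins are needed. Third, in suitable
coordinates a single telescoping identity gives the converse for both the
leakage and the exponent.

\subsection*{Related Work}
One-way key generation with two auxiliary variables is due to Ahlswede and
Csisz\'ar \cite{AC}, and its rate-limited form to Csisz\'ar and Narayan
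\cite{CN}. Privacy leakage was studied in \cite{IW,LHP}, and the mFAP exponent
without adversarial side information by Willems and Ignatenko \cite{WI}. The
proofs in \cite{KC} and in its multi-user extension \cite{KC2} use layered
codebooks with bins and subbins. G\"unl\"u, Schaefer and Poor \cite{GSP} treat
key generation in a more general model, with strong secrecy, by output
statistics of random binning. Their leakage analysis has nine cases.

Our ingredients are known. Quantizing blocks and then applying Slepian--Wolf
coding is the method of Wyner and Ziv \cite{WZ}. Chou and Bloch \cite{CB} use a
related separation for rate-limited key generation. Charging a public message
its cardinality in a guessing bound is standard for fuzzy extractors
\cite{DORS}, and our smoothing is that of smooth min-entropy \cite{RW}. In the
converse, the auxiliary variables are those of \cite{KC}, which follow
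\cite{AC}. The attack on keys that the decoder can output adapts \cite{WI,KC},
and the telescoping form of Csisz\'ar's sum identity is Kramer's \cite{Kramer}.
It is well known that guessing exponents differ from Shannon entropies
\cite{Arikan,DORS}, but we know of no earlier report that this refutes
\cite[Theorem~1]{KC}. Notation follows \cite{EK}, and logarithms are to base~2.

\section{Secret Key-based Authentication System}

\subsection{Problem Formulation}
Let $(X^n,Y^n,Z^n)$ be i.i.d.\ with law $P_{X,Y,Z}$ on a finite set
$\cX\times\cY\times\cZ$.

\begin{definition}\label{def:code}
A code is a triple of maps $f_m:\cX^n\to\cM$, $f_s:\cX^n\to\cS$ and
$g:\cM\times\cY^n\to\cS$, with $\cM$ and $\cS$ finite. We write $M=f_m(X^n)$,
$S=f_s(X^n)$ and $\hat S=g(M,Y^n)$. For an event $\cG$, let
\[
\mFAP(\cG)=\max_{\tilde y^n:\,\cM\times\cZ^n\to\cY^n}
\Pr\big(\{g(M,\tilde y^n(M,Z^n))=S\}\cap\cG\big).
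\]
We write $\mFAP$ when $\cG$ is the sure event.
\end{definition}

A randomized strategy is a mixture of deterministic ones, so it cannot exceed
this maximum.

\begin{definition}
The region $\cR_1$ consists of all $(R,L,E)\in\mathbb{R}_+^3$ such that, for
every $\delta>0$ and all large $n$, some code satisfies
\begin{align}
\Pr(\hat S\ne S)&\le\delta,\label{eq:frr}\\
\log|\cM|&\le n(R+\delta),\label{eq:rate}\\
I(X^n;M,Z^n)&\le n(L+\delta),\label{eq:leak}\\
\mFAP&\le 2^{-n(E-\delta)}.\label{eq:fap}
\end{align}
The \emph{smoothed} region $\cR_1^{\rm s}$ is defined by replacing
\eqref{eq:fap} with
\begin{equation}
\mFAP(\cG)\le 2^{-n(E-\delta)}\quad\text{for some event $\cG$ with }
\Pr(\cG)\ge1-\delta.\label{eq:sfap}
\end{equation}
\end{definition}

The region $\cR_1$ is the one defined in \cite{KC}. In \eqref{eq:sfap}, the
event $\cG$ may depend on the code but not on the adversary's strategy.

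\subsection{Result}
Let $\cR^*$ be the set of all $(R,L,E)\in\mathbb{R}_+^3$ with
\begin{align}
R&\ge R_0\triangleq I(X;V|Y),\\
L&\ge L_0\triangleq I(X;V,Y)-I(X;Y|U)+I(X;Z|U),\\
E&\le E_0\triangleq I(V;Y|U)-I(V;Z|U)
\end{align}
for some Markov chain $U-V-X-(Y,Z)$ with $|\mathcal U|\le|\cX|+3$ and
$|\mathcal V|\le(|\cX|+3)(|\cX|+2)$. The claim of \cite[Theorem~1]{KC} is that
$\cR_1=\cR^*$ for every source.

\begin{theorem}\label{thm:main}
For every $P_{X,Y,Z}$ on finite alphabets,
$\cR_1\subseteq\cR_1^{\rm s}=\cR^*$. Moreover, $\cR_1=\cR^*$ if
\begin{equation}
\text{the distribution $P_{X|Z}(\cdot|Z)$ is almost surely a function of $X$.}
\label{eq:cond}
\end{equation}
\end{theorem}

\begin{remark}[Special cases]
Condition \eqref{eq:cond} holds if $Z$ is a function of $X$ or is independent
of $X$. In particular it covers the setting of \cite{WI}.
\end{remark}

\begin{remark}[Meaning of smoothing]\label{rem:many}
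By the union bound, \eqref{eq:sfap} implies that an adversary who makes up to
$2^{n(E-2\delta)}$ attempts is accepted at least once with probability at most
$\delta+2^{-n\delta}$. Our converse uses only this consequence.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The inclusion $\cR_1\subseteq\cR_1^{\rm s}$ is immediate. For a Markov chain
$W-X-(Y,Z)$, put
\[
r(W)=I(X;W|Y),\qquad d(W)=I(W;Y)-I(W;Z)=I(X;W|Z)-I(X;W|Y).
\]
For $T\in\{Y,Z\}$, the chain $U-V-X-T$ gives $I(X;T|U)=I(X;T)-I(U;T)$ and
$I(V;T|U)=I(V;T)-I(U;T)$. Hence
\begin{equation}
R_0=r(V),\qquad L_0=I(X;Z)+r(V)+d(U),\qquad E_0=d(V)-d(U).\label{eq:coord}
\end{equation}

\textbf{Achievability}: We use the Slepian--Wolf theorem in its random binning
form \cite{SW}, \cite[Ch.~10]{EK}. \emph{Let $(W^n,T^n)$ be i.i.d.\ on finite
alphabets and let $\epsilon>0$. Give each $w^n$ an independent index, uniform
on a set of size at least $2^{n(H(W|T)+\epsilon)}$. Then $W^n$ can be decoded
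from its index and $T^n$, with an error probability whose mean over the
assignment tends to zero.}

1) \emph{Auxiliary variables that are functions of the source:} Suppose that
$V$ is a function of $X$ and $U$ is a function of $V$. Then \eqref{eq:coord}
reads
\begin{align*}
R_0&=H(U|Y)+H(V|U,Y),\\
L_0&=I(X;U,Z)+H(V|U,Y),\\
E_0&=H(V|U,Z)-H(V|U,Y).
\end{align*}
We make no assumption on the sign of $E_0$. Let $M_1$ be an index of $U^n$ and
$M_2$ an index of $V^n$, where
\[
|\cM_1|=\lceil2^{n(H(U|Y)+\epsilon)}\rceil,\qquad
|\cM_2|=\lceil2^{n(H(V|U,Y)+\epsilon)}\rceil.
\]
Set $M=(M_1,M_2)$ and $S=V^n$. The decoder recovers $U^n$ from $(M_1,Y^n)$, and
then $V^n$ from $(M_2,U^n,Y^n)$. Fix assignments for which both error
probabilities tend to zero. For large $n$ we have
$\log|\cM|\le n(R_0+3\epsilon)$ and, since $U^n$ determines $M_1$,
\[
I(X^n;M,Z^n)\le I(X^n;U^n,Z^n)+\log|\cM_2|\le n(L_0+2\epsilon).
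\]
By the law of large numbers, the event
\[
\cG=\big\{p(V^n|U^n,Z^n)\le2^{-n(H(V|U,Z)-\epsilon)}\big\}
\]
has probability tending to one. Fix a strategy and condition on
$(U^n,Z^n)=(u^n,z^n)$. This fixes $M_1$, so the forged key
$g(M,\tilde y^n(M,z^n))$ lies in a fixed set of at most $|\cM_2|$ sequences.
For each such sequence $v^n$, the event $\{V^n=v^n\}\cap\cG$ has conditional
probability at most $2^{-n(H(V|U,Z)-\epsilon)}$. Thus, for large $n$,
\[
\mFAP(\cG)\le|\cM_2|\,2^{-n(H(V|U,Z)-\epsilon)}\le2^{-n(E_0-3\epsilon)}.
\]

Now assume \eqref{eq:cond}. The number $p(V^n|U^n,Z^n)$ can be computed from
$X^n$ and the posterior $\prod_iP_{X|Z}(\cdot|Z_i)$, hence from $X^n$ alone. So
the encoder knows whether $\cG$ occurs. Outside $\cG$, let it set $S$ to an
extra symbol that $g$ never outputs. This leaves $M$ unchanged, adds at most
$\Pr(\cG^c)$ to $\Pr(\hat S\ne S)$, and makes the last bound valid for $\mFAP$
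itself.

2) \emph{General auxiliary variables:} These can be replaced by functions of a
source block, by the following lemma, proved in Appendix~\ref{app:quant}.

\begin{lemma}\label{lem:quant}
Let $U-V-X-(Y,Z)$ be finite-valued and let $\gamma>0$. There are an integer
$\ell$, a function $B$ of $X^\ell$ and a function $A$ of $B$ such that, for
$T\in\{Y,Z\}$,
\[
\Big|\tfrac1\ell H(A|T^\ell)-I(X;U|T)\Big|\le\gamma,\qquad
\Big|\tfrac1\ell H(B|T^\ell)-I(X;V|T)\Big|\le\gamma.
\]
\end{lemma}

Apply step 1 to the source $(X^\ell,Y^\ell,Z^\ell)$ with auxiliary variables
$(A,B)$. For this source, $r(B)=H(B|Y^\ell)$ and
$d(B)=H(B|Z^\ell)-H(B|Y^\ell)$, and likewise for $A$. So the three quantities
in \eqref{eq:coord}, divided by $\ell$, are within $4\gamma$ of those for
$(U,V)$. Given $n$, encode $\lfloor n/\ell\rfloor$ blocks and ignore the
remaining symbols. They are independent of the blocks, so they do not change
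the false acceptance bound, and they add at most $\ell\log|\cX|$ to the
leakage. Since $\gamma$ and $\epsilon$ are arbitrary,
$\cR^*\subseteq\cR_1^{\rm s}$. Condition \eqref{eq:cond} passes to the block
source, so under it $\cR^*\subseteq\cR_1$.

\textbf{Converse}: Take a code satisfying \eqref{eq:frr}--\eqref{eq:leak} and
\eqref{eq:sfap}, with $\delta<1/3$ and $n$ so large that
$2^{-n\delta}\le\delta$. As $S$ takes at most $|\cX|^n$ values, Fano's
inequality gives
\[
\eta\triangleq H(S|M,Y^n)\le1+n\delta\log|\cX|.
\]

1) \emph{The key has large equivocation:} Let $N=2^{n(E-2\delta)}$. Call $s$
\emph{heavy} for $(m,z^n)$ if $p(s|m,z^n)\ge1/N$. There are at most $N$ heavy
keys. For each one in the range of $g(m,\cdot)$, let the adversary submit a
sequence that produces it. One of these attempts succeeds whenever $S$ is heavy
and $\hat S=S$. By Remark~\ref{rem:many} and \eqref{eq:frr}, $S$ is therefore
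heavy with probability at most $3\delta$. Since $-\log p(S|M,Z^n)$ is
nonnegative, and exceeds $\log N$ when $S$ is not heavy,
\begin{equation}
H(S|M,Z^n)\ge(1-3\delta)\,n(E-2\delta).\label{eq:equiv}
\end{equation}

2) \emph{Single-letterization:} Write $r_n,d_n$ for $r,d$ with respect to the
source $(X^n,Y^n,Z^n)$. Let $C_i=(Z^{i-1},Y_{i+1}^n)$, let $Q$ be uniform on
$[1:n]$ and independent of everything else, and put
\[
U=(Q,C_Q,M),\qquad V=(U,S),\qquad (X,Y,Z)=(X_Q,Y_Q,Z_Q).
\]
The source is memoryless and $(M,S)-X^n-(Y^n,Z^n)$ is a Markov chain, so
$U-V-X-(Y,Z)$ is one too. For $i<n$, the tuples $(C_i,Z_i)$ and
$(C_{i+1},Y_{i+1})$ consist of the same variables. Hence, for any $W$, the sum
below telescopes:
\[
H(Y^n|W)-H(Z^n|W)=\sum_{i=1}^n\big[H(C_i,Y_i|W)-H(C_i,Z_i|W)\big]
=\sum_{i=1}^n\big[H(Y_i|C_i,W)-H(Z_i|C_i,W)\big].
\]
Subtracting this from $nH(Y)-nH(Z)$, with $W=M$ and with $W=(M,S)$, gives
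\begin{equation}
d_n(M)=n\,d(U),\qquad d_n(M,S)=n\,d(V).\label{eq:d}
\end{equation}
Also,
\begin{equation}
r_n(M,S)\overset{(a)}{=}I(X^n,Z^n;M,S|Y^n)
\overset{(b)}{\ge}\sum_{i=1}^n\big[H(X_i,Z_i|Y_i)-H(X_i,Z_i|Y_i,C_i,M,S)\big]
\ge n\,r(V),\label{eq:r}
\end{equation}
where $(a)$ uses the Markov chain, and $(b)$ uses the chain rule and drops
$(X^{i-1},Y^{i-1})$ from the conditioning. The chain rule, together with
\eqref{eq:coord}, \eqref{eq:d} and \eqref{eq:r}, now yields
\begin{align}
\log|\cM|&\ge r_n(M)\ge r_n(M,S)-\eta\ge nR_0-\eta,\label{eq:c1}\\
I(X^n;M,Z^n)&=nI(X;Z)+r_n(M)+d_n(M)\ge nL_0-\eta,\label{eq:c2}\\
H(S|M,Z^n)&=d_n(M,S)-d_n(M)+\eta=nE_0+\eta.\label{eq:c3}
\end{align}
By Appendix~\ref{app:card}, the triple $(R_0,L_0,E_0)$ is attained within the
cardinality bounds. Such triples form a compact set, by continuity of entropy.
Combine \eqref{eq:c1}--\eqref{eq:c3} with \eqref{eq:rate}, \eqref{eq:leak} and
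\eqref{eq:equiv}, and let $n\to\infty$ and then $\delta\to0$. This gives
$(R,L,E)\in\cR^*$.
\end{IEEEproof}

\begin{remark}[Randomized encoder]
Theorem~\ref{thm:main} remains true if $(M,S)$ is drawn from a kernel
$p(m,s|x^n)$. The converse used determinism only in Fano's inequality. For a
randomized encoder, first replace $S$ by an extra symbol whenever it lies
outside the range of $g(M,\cdot)$. No acceptance event changes. Given $M$, the
key now takes at most $|\cY|^n+1$ values, so
$\eta\le1+\delta\log(|\cY|^n+1)$.
\end{remark}

\subsection{Binary Example}\label{sec:example}
We show that $\cR_1\ne\cR^*$ in general. Let $X\sim\mathrm{Bern}(1/2)$ and
$Y=X$, and let $Z$ be $X$ erased with probability $q\in(0,1)$. This is the
example of \cite{KC} with $p=0$. Taking $V=X$ and $U$ constant gives
$(0,1-q,q)\in\cR^*$.

Take any code satisfying \eqref{eq:frr}. Let the adversary submit $Z^n$ with
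the erasures filled in by fair coin flips. Its sequence equals $Y^n$ with
probability $(1-q/2)^n$, independently of $(X^n,M,S)$. In that case it is
accepted exactly when the legitimate user is. Hence
\[
\mFAP\ge(1-\delta)(1-q/2)^n.
\]
Every $(R,L,E)\in\cR_1$ therefore has $E\le-\log(1-q/2)$, even if randomized
encoders are allowed. This is less than $q$, because $2^{-q}<1-q/2$ by strict
convexity. For $q=1/2$, the exponent claimed in \cite{KC} is $0.5$, while no
code exceeds $\log(4/3)\approx0.415$.

The gap in \cite{KC} is in step $(a)$ of the mFAP estimate in the achievability
proof. That step bounds $\sum_{z^n}\Pr(Z^n=z^n|M=m,S=s)$ by one, although the
guessed key $s=g(m,\tilde y^n(m,z^n))$ varies with $z^n$.

The same attack shows that \eqref{eq:cond} is the weakest sufficient condition
on $P_{X,Z}$ alone. The proof is in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
If a law $P_{X,Z}$ on finite alphabets violates \eqref{eq:cond}, then
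$\cR_1\ne\cR^*$ for some binary function $Y$ of $X$.
\end{theorem}

\section{Secret Key Generation with Privacy Constraint}
One more index turns our code into a key generation scheme. Here neither
smoothing nor \eqref{eq:cond} is needed.

\subsection{Problem Formulation}
\begin{definition}
The region $\cR_2$ consists of all $(R,L,R_s)\in\mathbb{R}_+^3$ such that, for
every $\delta>0$ and all large $n$, some code as in Definition~\ref{def:code}
satisfies \eqref{eq:frr}--\eqref{eq:leak} and
\[
H(S)\ge n(R_s-\delta),\qquad I(S;M,Z^n)\le n\delta.
\]
\end{definition}

\subsection{Result}
\begin{theorem}[{\cite[Theorem~2]{KC}}]
For every $P_{X,Y,Z}$ on finite alphabets, $\cR_2=\cR^*$.
\end{theorem}

\begin{IEEEproof}
\textbf{Achievability}: By Lemma~\ref{lem:quant} and blocking, as before, we
may assume that $V$ is a function of $X$ and $U$ is a function of $V$. Use the
same $M=(M_1,M_2)$, so that the rate and leakage bounds are unchanged. If
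$E_0\le0$, take a constant key. Otherwise let $S$ be a further independent
random index of $V^n$ with $\lceil2^{nE_0}\rceil$ values. The decoder computes
it from its estimate of $V^n$.

The pair $(M_2,S)$ is a random index of $V^n$ with at least
$2^{n(H(V|U,Z)+\epsilon)}$ values. So $V^n$ can also be decoded from
$(M_2,S,U^n,Z^n)$. Fix assignments for which the sum of the three error
probabilities tends to zero. For large $n$,
\begin{align*}
H(S|M,Z^n)&\ge H(S|M_2,U^n,Z^n)
=H(V^n|M_2,U^n,Z^n)-H(V^n|M_2,S,U^n,Z^n)\\
&\overset{(a)}{\ge}nH(V|U,Z)-\log|\cM_2|-n\epsilon\ge n(E_0-3\epsilon),
\end{align*}
where $(a)$ uses Fano's inequality. Thus $H(S)\ge n(E_0-3\epsilon)$. Since
$H(S)\le nE_0+1$, we also get $I(S;M,Z^n)\le3n\epsilon+1$.

\textbf{Converse}: The two key constraints give
$H(S|M,Z^n)\ge n(R_s-2\delta)$. Use this in place of \eqref{eq:equiv} in the
converse of Theorem~\ref{thm:main}.
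\end{IEEEproof}

\appendices

\section{Proof of Lemma~\ref{lem:quant}}\label{app:quant}
A sequence is $\epsilon$-typical for $P$ if its empirical distribution $\pi$
satisfies $|\pi(a)-P(a)|\le\epsilon P(a)$ for all $a$. We use the covering
lemma \cite[Lemma~3.3]{EK}. \emph{Fix a law $P_{T,X,W}$ on finite alphabets and
$\beta>0$, and let $\epsilon>0$ be small enough. Suppose that, for some
$\epsilon'<\epsilon$, the pair $(T^\ell,X^\ell)$ is $\epsilon'$-typical with
probability tending to one as $\ell\to\infty$. Draw at least
$2^{\ell(I(X;W|T)+\beta)}$ words from $\prod_iP_{W|T}(\cdot|T_i)$,
conditionally independently of each other and of $X^\ell$ given $T^\ell$. Then,
with probability tending to one, some word is jointly $\epsilon$-typical with
$(T^\ell,X^\ell)$.}

Fix $\beta>0$ and a small enough $\epsilon\le\beta$. Independently of the
source, draw $\lceil2^{\ell(I(X;U)+\beta)}\rceil$ independent words $u^\ell(j)$
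from $\prod_iP_U$. For each $j$, draw
$\lceil2^{\ell(I(X;V|U)+\beta)}\rceil$ conditionally independent words
$v^\ell(j,k)$ from $\prod_iP_{V|U}(\cdot|u_i(j))$. Let $A$ be the first $j$
with $(u^\ell(j),X^\ell)$ $\epsilon/2$-typical. Let $K$ be the first $k$ with
$(u^\ell(A),v^\ell(A,k),X^\ell)$ $\epsilon$-typical. Use the index $1$ if a
search fails, and set $B=(A,K)$.

By the covering lemma, first with $T$ constant and then with $T=U$, both
searches succeed with probability tending to one. Fix $\ell\ge2/\beta$ and a
codebook for which they succeed with probability at least $1-\epsilon$. Since
$I(X;U)+I(X;V|U)=I(X;V)$, counting indices gives
\[
H(A)\le\ell(I(X;U)+3\beta),\qquad H(B)\le\ell(I(X;V)+3\beta).
\]

Let $Q$ be uniform on $[1:\ell]$ and independent of the source. Put
$\bar U=u_Q(A)$ and $\bar V=v_Q(B)$. The law of $(\bar U,\bar V,X_Q)$ is the
mean empirical distribution of $(u^\ell(A),v^\ell(B),X^\ell)$, so it is within
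$2\epsilon$ of $P_{U,V,X}$ in total variation. Given $(Q,X^\ell)$, the pair
$(Y_Q,Z_Q)$ has law $P_{Y,Z|X}(\cdot|X_Q)$. Hence the law of
$(\bar U,\bar V,X_Q,Y_Q,Z_Q)$ is within $2\epsilon$ of $P_{U,V,X,Y,Z}$.

Let $T\in\{Y,Z\}$. Subadditivity and dropping conditioning give
$H(T^\ell|A)\le\sum_iH(T_i|u_i(A))\le\ell H(T_Q|\bar U)$, and likewise
$H(X^\ell|A,T^\ell)\le\ell H(X_Q|\bar U,T_Q)$. By continuity of entropy,
\begin{align*}
H(A|T^\ell)&=\ell H(X|T)-H(X^\ell|A,T^\ell)\ge\ell\big(I(X;U|T)-o(1)\big),\\
H(A|T^\ell)&=H(A)+H(T^\ell|A)-\ell H(T)\le\ell\big(I(X;U)-I(U;T)+o(1)\big),
\end{align*}
where $o(1)\to0$ as $\beta\to0$, uniformly in $\ell$. The two bounds match,
because $I(X;U)-I(U;T)=I(X;U|T)$. The same argument applies with
$(B,\bar V,V)$ in place of $(A,\bar U,U)$. A small enough $\beta$ proves the
lemma.

\section{Cardinality Bounds}\label{app:card}
Given a finite-valued chain $U-V-X-(Y,Z)$, by \eqref{eq:coord} we need only
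preserve $r(V)$, $d(V)$ and $d(U)$. For a distribution $p$ on $\cX$, let
\[
F(p)=(F_1(p),F_2(p))=\big(H(X|Y),\;H(Z)-H(Y)\big),
\]
evaluated under $p(x)P_{Y,Z|X}(y,z|x)$. Write $p_u=P_{X|U=u}$ and
$p_v=P_{X|V=v}$. With $P_X$ fixed, the mean of $F(p_V)$ determines $r(V)$ and
$d(V)$, and the mean of $F_2(p_U)$ determines $d(U)$.

By Carath\'eodory's theorem, a convex combination of points in an affine space
of dimension $k$ equals a convex combination of at most $k+1$ of them. For each
$u$, apply this to
\[
(p_u,\phi_u)=\sum_vP(v|u)\,\big(p_v,F(p_v)\big),
\]
which defines $\phi_u$. The dimension is $|\cX|+1$, so we obtain weights
$P'(v|u)$ on at most $|\cX|+2$ points. Next apply it to
$\sum_uP(u)\,(p_u,\phi_u,F_2(p_u))$, in dimension $|\cX|+2$, to obtain weights
$P'(u)$ on at most $|\cX|+3$ points.

Draw $(U',W,X)$ from $P'(u)P'(v|u)p_v(x)$, draw $(Y,Z)$ from $P_{Y,Z|X}$, and
set $V'=(U',W)$. Then $X\sim P_X$ and $U'-V'-X-(Y,Z)$ is a Markov chain. The
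posteriors of $X$ given $U'=u$ and $V'=(u,v)$ are $p_u$ and $p_v$, so both
means are preserved. Finally, $U'$ takes at most $|\cX|+3$ values and $V'$ at
most $(|\cX|+3)(|\cX|+2)$.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
If \eqref{eq:cond} fails, there are $x,z,z'$ with $P_{X,Z}(x,z)>0$ and
$P_{X,Z}(x,z')>0$, and a set $\mathcal D\subset\cX$ with
$P_{X|Z}(\mathcal D|z)\ne P_{X|Z}(\mathcal D|z')$. Let $Y$ be the indicator of
$\{X\in\mathcal D\}$. Taking $V=Y$ and $U$ constant gives
$(0,I(X;Z),H(Y|Z))\in\cR^*$.

Put $\Theta=P_{Y|Z}(Y|Z)$ and $c(X)=\mathbb E[\Theta|X]$. Given $X=x$, the
variable $\Theta$ is not constant. By strict concavity of the logarithm,
\[
E_1\triangleq-\mathbb E\log c(X)<-\mathbb E\log\Theta=H(Y|Z).
\]
Let the adversary draw its $i$th symbol from $P_{Y|Z}(\cdot|Z_i)$,
independently for each $i$. Given $X^n$, its sequence equals $Y^n$ with
probability $\prod_ic(X_i)$. By the law of large numbers, for large $n$ this
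product is at least $2^{-n(E_1+\delta)}$ with probability at least $1-\delta$.
The event $\{\hat S=S\}$ is also determined by $X^n$. Hence every code
satisfying \eqref{eq:frr} has
\[
\mFAP\ge(1-2\delta)\,2^{-n(E_1+\delta)}.
\]
Thus every tuple in $\cR_1$ has $E\le E_1<H(Y|Z)$, and $\cR_1\ne\cR^*$.

\end{document}
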